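\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\JS}{\mathcal{J}_{\rm S}}
\newcommand{\JH}{\mathcal{J}_{\rm H}}
\newcommand{\LS}{\mathcal{L}_{\rm S}}
\newcommand{\cN}{\mathcal{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Sharp Consistency of Self-Adaptive Weighted Auxiliary Variables\\ for Physics-informed Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well a penalty loss with auxiliary variables controls the mean squared loss of a physics-informed neural network. For first-order linear equations in dimension $d$ and networks of depth $L$, Liu, Gu and Ng proved that their self-adaptive weighted loss does so with a constant $O(dL^2)$. We determine the optimal constant of this model, up to an absolute factor, for every activation that their theorem allows. It has order $dL$ for sine, tanh and all other sufficiently smooth activations of maximal slope one, and every power of $L$ between $L$ and $L^2$ occurs for rougher activations. We then construct a weighted model for nonlinear equations of any order and networks of any depth. Its loss is quadratic in the parameters of each layer and satisfies a consistency estimate whose leading constant is linear in $L$. Both the order of this constant and the degree of the estimate are optimal.
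\end{abstract}

\section{Introduction}

Physics-informed neural networks (PINNs) \cite{Raissi} turn a partial differential equation (PDE) into a least squares learning problem,
\begin{equation}\label{eq:intro}
\min_\theta\ \J:=\sum_{n=1}^N\mu_n\big|\mathcal D_n\psi(x_n;\theta)-y_n\big|^2,
\end{equation}
where $\psi$ is a fully-connected neural network (FNN), $\mathcal D_n$ is the differential or boundary operator imposed at $x_n$, and $\mu_n>0$. The layers of $\psi$ and their derivatives are nested in $\J$, which makes the problem hard to optimize for deep networks.

Carreira-Perpi\~n\'an and Wang \cite{CW} remove such nesting by giving every layer an auxiliary variable and penalizing the mismatch between adjacent layers. Alternating direction and block coordinate methods for formulations of this kind are studied in \cite{Taylor,Zeng}. With constant penalty weights, however, a small penalized loss need not give a small original loss.

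Liu, Gu and Ng \cite{LGN} resolve this with the self-adaptive weighted penalty model (SAPM), in which the weights depend on the variables. For first-order linear PDEs, their main theorem \cite[Theorem 3]{LGN} bounds $\J$ by the SAPM loss $\JS$:
\begin{equation}\label{eq:old}
\J\le\widetilde C\,dL(L+1)\,\JS .
\end{equation}
Here $d$ is the dimension, $L$ is the depth, and $\widetilde C\ge1$ is independent of $L$ for activations such as the sine. Liu and Gu \cite{LG} develop the approach for second-order linear PDEs and three-layer networks. They obtain a constant $O(d)$ for elliptic equations, with a loss that is no longer quadratic in the hidden weights. They suggest extensions to deeper networks and to high-order or nonlinear equations. A version for the cross-entropy loss is given in \cite{LNG}.

These works leave open whether the factor $L^2$ in \eqref{eq:old} belongs to the model or to its proof. The factor arises because a mismatch in one layer changes the slope $\sigma'$ of the activation in every later layer. The proof of \eqref{eq:old} bounds $\sigma'$ and $\sigma''$ separately, as is also usual in curvature estimates for networks \cite{SF}. But a smooth activation has no curvature where its slope is maximal. A mismatch can therefore change the slope in a layer only by being damped in that layer.

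This work turns that observation into sharp estimates. Its ingredients are classical: Glaeser's inequality for nonnegative functions \cite{Glaeser}, and the telescoping energy argument for dissipative systems \cite{Willems}. Quadratic constraints on activations have also been used to estimate Lipschitz constants of networks \cite{Fazlyab}. We are not aware of an earlier use of these ideas for the consistency of PINN models.

\subsection{Contributions}
\begin{itemize}
\item For the unchanged model SAPM-PINN, and under the hypotheses of \cite{LGN}, we prove a new consistency estimate (Theorem \ref{thm:upper}). With unit scalar weights and coefficients bounded by one, it replaces $dL(L+1)$ by $2dL$ for the sine, the activation used in the PINN experiments of \cite{LGN}, and by $3dL$ for tanh.
\item We prove that the new constant is within a factor $23$ of the optimal one for each individual activation, when the scalar weights do not vary with the layer (Theorem \ref{thm:lower}). This characterizes the activations of maximal slope one for which the growth is linear (Corollary \ref{cor:rates}).
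\item We propose a high-order model (SAPM-HPINN) for nonlinear PDEs of any order and networks of any depth. It keeps closed-form updates for all weights and biases. Its consistency estimate has leading constant $O(L)$, with a correction that is polynomial in the penalty (Theorem \ref{thm:high}). The order $L$ is attained, and no loss that is quadratic in each layer admits a correction of lower degree (Theorem \ref{thm:highlower}).
\end{itemize}
Table \ref{tab} compares the constants for first-order equations.

\begin{table}[ht]\small\centering
\begin{tabular}{lcc}
\toprule
Activation & Constant in \cite{LGN} & Optimal constant\\\midrule
sine & $dL(L+1)$ & between $1+dL$ and $2dL$\\
tanh & $dL(L+1)$ & between $1+dL$ and $3dL$\\
$\sigma'(t)=(1+|t|^{1+\nu})^{-1}$, $0<\nu\le1$ & $O(dL^2)$ & of order $dL^{2/(1+\nu)}$\\
ELU & $dL(L+1)$ & $1+dL(L+1)/2$\\\bottomrule
\end{tabular}
\caption{\em Consistency constants of SAPM-PINN with unit scalar weights and $|c_i|\le1$.}\label{tab}
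\end{table}

\subsection{Organization}
Section \ref{sec:FNN} reviews the weighted model for FNNs and proves the energy estimate. Section \ref{sec:PINN} gives the upper and lower bounds for first-order linear PDEs. Section \ref{sec:high} treats high-order nonlinear PDEs. The optimal constant is evaluated for particular activations in Section \ref{sec:examples}, and Section \ref{sec:conclusion} concludes.

\section{Fully-connected Neural Networks}\label{sec:FNN}
We begin with the way mismatches travel through an FNN. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, empty sums are $0$, and empty products are $1$. As in \cite[Theorem 3]{LGN}, we assume that $\sigma$ and $\sigma'$ are Lipschitz continuous. We exclude constant activations and put $B:=\sup|\sigma'|>0$.

\subsection{Least Squares Problems and Auxiliary Variables}
An FNN of depth $L\ge2$ and width $M$ is $\psi(x;\theta)=z_L$, where
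\[
z_1=W_1x+b_1,\qquad z_l=W_l\sigma(z_{l-1})+b_l\quad(2\le l\le L),
\]
with $x\in\R^d$, $z_1,\dots,z_{L-1}\in\R^M$, $z_L\in\R$ and $\theta=\{W_l,b_l\}_{l=1}^L$. Every training point $x$ has its own auxiliary variables $a_1,\dots,a_{L-1}\in\R^M$, with mismatches
\[
r_1=W_1x+b_1-a_1,\qquad r_l=W_l\sigma(a_{l-1})+b_l-a_l\quad(2\le l\le L-1).
\]
We usually work at one point, and write $[\,\cdot\,]_n$ for an expression evaluated at the $n$-th point with its label $y$ and its auxiliary variables. The mean squared loss and the SAPM-FNN loss of \cite{LGN} are
\begin{equation}\label{eq:FNN}
\mathcal L=\frac1N\sum_{n=1}^N\big[|z_L-y|^2\big]_n,\qquad
\LS=\frac1N\sum_{n=1}^N\Big[|W_L\sigma(a_{L-1})+b_L-y|^2+\sum_{l=1}^{L-1}\beta_l\omega_l\|r_l\|^2\Big]_n,
\end{equation}
where $\beta_l>0$ are fixed and $\omega_l=\prod_{i=l+1}^L\|W_i\|^2$ are the adaptive weights. We also define
\[
\pi_{j,l}=\prod_{i=j+1}^l\big(B\|W_i\|\big),\qquad U_l=W_l/\|W_l\|,
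\]
with $U_l=0$ if $W_l=0$. Thus $\pi_{j,L}^2=B^{2(L-j)}\omega_j$, $BW_{l+1}=\pi_{l,l+1}U_{l+1}$ and $\|U_l\xi\|\le\|\xi\|$.

At one point, each weighted loss below has the form $\varrho^2+P$, where $P$ is the penalty, and the original loss has the form $(\varrho+\Delta)^2$. The Cauchy--Schwarz inequality and its equality case give
\begin{align}
\Delta^2\le CP\quad&\Longrightarrow\quad(\varrho+\Delta)^2\le(1+C)(\varrho^2+P),\label{eq:CS}\\
P>0,\ \Delta\ne0,\ \varrho=P/\Delta\quad&\Longrightarrow\quad(\varrho+\Delta)^2=(1+\Delta^2/P)(\varrho^2+P).\label{eq:CSeq}
\end{align}

\subsection{Slope and Curvature of the Activation}
Let $\chi(t)=1-\sigma'(t)^2/B^2\in[0,1]$. We call a pair $\lambda,\eta\ge0$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\sigma''(t)^2/B^2\le\lambda\chi(t)+\eta\quad\text{for almost every }t\in\R,
\end{equation}
and we define
\begin{equation}\label{eq:kappa}
\kappa_i=\min\{\lambda+i\eta:\ (\lambda,\eta)\text{ is admissible}\},\qquad i\ge1.
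\end{equation}
The admissible pairs form a closed set that contains $(0,\|\sigma''\|_\infty^2/B^2)$. Hence the minimum exists and $\kappa_i\le i\|\sigma''\|_\infty^2/B^2$. By definition, $\kappa_i$ is nondecreasing and $\kappa_i/i$ is nonincreasing. Smoothness slows the growth of $\kappa_i$, by the argument behind Glaeser's inequality.

\begin{lemma}\label{lem:glaeser}
Suppose $\sigma\in C^2$ and $|\sigma''(s)-\sigma''(t)|\le C_0|s-t|^\nu$ for some $C_0>0$, $0<\nu\le1$ and all $s,t$. Then $\kappa_i\le Ci^{(1-\nu)/(1+\nu)}$, where $C$ depends only on $B,C_0,\nu$. If $\nu=1$, then $(2C_0/B,0)$ is admissible.
\end{lemma}

\begin{proof}
Each of the two functions $\varphi=B\pm\sigma'$ is nonnegative, so
\[
0\le\varphi(t+h)\le\varphi(t)+\varphi'(t)h+\frac{C_0}{1+\nu}|h|^{1+\nu}.
\]
Take $|h|=(|\varphi'(t)|/C_0)^{1/\nu}$ with $\varphi'(t)h\le0$. This gives
\[
\frac{\nu}{1+\nu}C_0^{-1/\nu}|\sigma''(t)|^{(1+\nu)/\nu}\le B-|\sigma'(t)|\le B\chi(t).
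\]
For $\nu=1$ this is the last assertion. In general it gives $(\sigma'')^2/B^2\le C'\chi^\tau$ with $\tau=2\nu/(1+\nu)\le1$. Since $(i\chi)^\tau\le i\chi+1$, the pair $(C'i^{1-\tau},C'i^{-\tau})$ is admissible.
\end{proof}

\subsection{An Energy Estimate}

\begin{lemma}\label{lem:energy}
Let $\lambda,\eta\ge0$ and $1\le j\le L$. For $j\le l\le L-1$, let $S_l,Q_l$ be diagonal matrices with
\begin{equation}\label{eq:SQ}
S_l^2\le I,\qquad Q_l^2\le\lambda(I-S_l^2)+\eta I,
\end{equation}
and let the matrices $\xi_l,G_l$ satisfy $\xi_{l+1}=U_{l+1}(S_l\xi_l+G_l)$. Put $\Xi=\|\xi_j\|+\sum_{l=j}^{L-1}\|G_l\|$. Then
\[
\max_{j\le l\le L}\|\xi_l\|\le\Xi,\qquad\sum_{l=j}^{L-1}\|Q_l\xi_l\|^2\le\big(\lambda+(L-j)\eta\big)\Xi^2 .
\]
\end{lemma}

\begin{proof}
Suppose first that all $G_l$ vanish. Then $\|\xi_{l+1}\|\le\|S_l\xi_l\|\le\|\xi_l\|$, and therefore
\[
\|Q_l\xi_l\|^2\le\lambda\big(\|\xi_l\|^2-\|S_l\xi_l\|^2\big)+\eta\|\xi_l\|^2\le\lambda\big(\|\xi_l\|^2-\|\xi_{l+1}\|^2\big)+\eta\|\xi_j\|^2 .
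\]
Summing over $l$ proves this case. In general, $(\xi_l)$ is a sum of solutions without forcing, each extended by zero before its starting layer. One starts from $\xi_j$ at layer $j$, and for each $l$ one starts from $U_{l+1}G_l$ at layer $l+1$. The triangle inequality for the two seminorms $\max_l\|\xi_l\|$ and $(\sum_l\|Q_l\xi_l\|^2)^{1/2}$ finishes the proof.
\end{proof}

We write $\varphi[s,t]=(\varphi(s)-\varphi(t))/(s-t)$ for $s\neq t$ and $\varphi[t,t]=0$, and apply this entry-wise to vectors. For $s\ne t$, the numbers $\sigma[s,t]$ and $\sigma'[s,t]$ are the averages of $\sigma'$ and $\sigma''$ over the same interval. By Jensen's inequality, \eqref{eq:adm} implies $\sigma'[s,t]^2+\lambda\sigma[s,t]^2\le(\lambda+\eta)B^2$. Hence
\begin{equation}\label{eq:divided}
S_l=B^{-1}\diag(\sigma[z_l,a_l]),\qquad Q_l=B^{-1}\diag(\sigma'[z_l,a_l])
\end{equation}
satisfy \eqref{eq:SQ} for every admissible pair, however far $a_l$ is from $z_l$.

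\begin{theorem}\label{thm:slope}
For all $\theta$, $x$, $\{a_l\}_{l=1}^{L-1}$ and all numbers $p_1,\dots,p_{L-1}\ge0$, we have
\begin{gather}
\|z_l-a_l\|\le\sum_{j=1}^l\pi_{j,l}\|r_j\|\qquad(1\le l\le L-1),\label{eq:value}\\
\frac1B\sum_{l=1}^{L-1}\pi_{l,L}\,p_l\,\|\sigma'(z_l)-\sigma'(a_l)\|\le\sum_{j=1}^{L-1}\pi_{j,L}\Big(\kappa_{L-j}\sum_{l=j}^{L-1}p_l^2\Big)^{1/2}\|r_j\|.\label{eq:slope}
\end{gather}
\end{theorem}

\begin{proof}
Let $e_l=z_l-a_l$. With the matrices \eqref{eq:divided},
\[
e_1=r_1,\qquad e_{l+1}=\pi_{l,l+1}U_{l+1}S_le_l+r_{l+1},\qquad\sigma'(z_l)-\sigma'(a_l)=BQ_le_l .
\]
Thus $e_l=\sum_{j\le l}\pi_{j,l}\xi_{j,l}$, where $\xi_{j,j}=r_j$ and $\xi_{j,l+1}=U_{l+1}S_l\xi_{j,l}$. For each $j$, apply Lemma \ref{lem:energy} with a pair that attains $\kappa_{L-j}$. We get
\[
\|\xi_{j,l}\|\le\|r_j\|,\qquad\sum_{l=j}^{L-1}\|Q_l\xi_{j,l}\|^2\le\kappa_{L-j}\|r_j\|^2 .
\]
The first bound proves \eqref{eq:value}. Since $\pi_{j,l}\pi_{l,L}=\pi_{j,L}$, the left side of \eqref{eq:slope} is at most $\sum_j\pi_{j,L}\sum_{l=j}^{L-1}p_l\|Q_l\xi_{j,l}\|$. The Cauchy--Schwarz inequality in $l$ and the second bound give \eqref{eq:slope}.
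\end{proof}

Inequality \eqref{eq:value} is contained in the proof of \cite[Theorem 1]{LGN}. It bounds $|z_L-W_L\sigma(a_{L-1})-b_L|$ by $\sum_{j<L}\pi_{j,L}\|r_j\|$, so the Cauchy--Schwarz inequality and \eqref{eq:CS} give
\begin{equation}\label{eq:FNNbound}
\mathcal L\le\Big(1+\sum_{l=1}^{L-1}B^{2(L-l)}/\beta_l\Big)\LS .
\end{equation}
The new part is \eqref{eq:slope}. Estimating the layers one at a time would give a multiple of $L-j$ in place of $\kappa_{L-j}$, whereas $\kappa_{L-j}$ is bounded when $\sigma''$ is Lipschitz continuous.

\section{Physics-informed Neural Networks}\label{sec:PINN}

\subsection{Least Squares Models for First-Order Linear Equations}
Consider the problem $c\cdot\nabla u=f$ in a domain $\Omega\subset\R^d$, with $u=g$ on $\Gamma\subset\partial\Omega$. We assume $\|c(x)\|\le\gamma$ for some $\gamma>0$. The hypothesis $|c_i|\le B_c$ of \cite{LGN} allows $\gamma^2=dB_c^2$. Take $N_1$ interior points labelled by $f$ and $N_2$ boundary points labelled by $g$. For $\mu>0$, the least squares loss is
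\[
\J=\J^{(1)}+\mu\J^{(2)},\qquad\J^{(1)}=\frac1{N_1}\sum_{n=1}^{N_1}\big[|c\cdot\nabla\psi-y|^2\big]_n,
\]
where $\J^{(2)}$ is the loss $\mathcal L$ in \eqref{eq:FNN} on the boundary data.

\subsection{Self-adaptive Weighted Auxiliary Variables}
At each interior point, SAPM-PINN has further variables $D_1,\dots,D_{L-1}\in\R^{M\times d}$ and $D_L\in\R^{1\times d}$, which stand for the Jacobians $\nabla z_l$. The columns of $D_l$ are the vectors $d_{l,i}[n]$ of \cite{LGN}. Put
\[
R_1=W_1-D_1,\qquad R_l=W_l\diag(\sigma'(a_{l-1}))D_{l-1}-D_l\quad(2\le l\le L),\qquad\Omega_l^2=\sum_{j=l}^{L-1}\|D_j\|^2 .
\]
The loss of \cite{LGN} is $\JS=\JS^{(1)}+\mu\JS^{(2)}$ with
\begin{equation}\label{eq:JS}
\JS^{(1)}=\frac1{N_1}\sum_{n=1}^{N_1}\big[|D_Lc-y|^2+P\big]_n,\qquad
P=\sum_{l=1}^L\alpha_l\omega_l\|R_l\|^2+\sum_{l=1}^{L-1}\beta^{(1)}_l\omega_l\Omega_l^2\|r_l\|^2 .
\end{equation}
Here $\JS^{(2)}$ is the loss $\LS$ on the boundary data with weights $\beta_l^{(2)}$, and the scalar weights $\alpha_l,\beta_l^{(1)},\beta_l^{(2)}$ are positive.

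\begin{theorem}\label{thm:upper}
Suppose $\sigma$ and $\sigma'$ are Lipschitz continuous and $\|c\|\le\gamma$. Then for all parameters and all auxiliary variables,
\[
\J\le K\JS,\qquad K=\max\{K_1,K_2\},
\]
where
\[
K_1=1+\gamma^2\Bigg(\sum_{l=1}^L\frac{B^{2(L-l)}}{\alpha_l}+\sum_{l=1}^{L-1}\frac{B^{2(L-l)}\kappa_{L-l}}{\beta_l^{(1)}}\Bigg),\qquad
K_2=1+\sum_{l=1}^{L-1}\frac{B^{2(L-l)}}{\beta_l^{(2)}} .
\]
\end{theorem}

\begin{proof}
Fix an interior point and let $E_l=\nabla z_l-D_l$. By the chain rule, $E_1=R_1$ and
\[
E_{l+1}=W_{l+1}\Big(\diag(\sigma'(z_l))E_l+\diag\big(\sigma'(z_l)-\sigma'(a_l)\big)D_l\Big)+R_{l+1}.
\]
Hence
\[
\|E_{l+1}\|\le\pi_{l,l+1}\big(\|E_l\|+B^{-1}\|D_l\|\,\|\sigma'(z_l)-\sigma'(a_l)\|\big)+\|R_{l+1}\|.
\]
Iterating this inequality and using \eqref{eq:slope} with $p_l=\|D_l\|$, we obtain
\[
\|E_L\|\le\sum_{l=1}^L\pi_{l,L}\|R_l\|+\sum_{l=1}^{L-1}\pi_{l,L}\sqrt{\kappa_{L-l}}\,\Omega_l\|r_l\| .
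\]
Let $\Delta=c\cdot\nabla\psi-D_Lc=E_Lc$. Since $\pi_{l,L}^2=B^{2(L-l)}\omega_l$, the Cauchy--Schwarz inequality gives $\Delta^2\le\gamma^2\|E_L\|^2\le(K_1-1)P$. Applying \eqref{eq:CS} with $\varrho=D_Lc-y$ and averaging over the points yields $\J^{(1)}\le K_1\JS^{(1)}$. Finally, $\J^{(2)}\le K_2\JS^{(2)}$ by \eqref{eq:FNNbound}.
\end{proof}

If $B=1$, $\sigma''$ is Lipschitz continuous and the scalar weights are one, then Lemma \ref{lem:glaeser} shows that $K=O((1+\gamma^2)L)$. This removes a factor $L$ from \eqref{eq:old}. The dimension enters only through the Euclidean length of $c$.

\subsection{Sharpness}
Fix $\sigma,L,M,d,\mu,\gamma$ and the scalar weights. Let $K^*$ be the smallest constant such that $\J\le K^*\JS$ for all coefficients with $\|c\|\le\gamma$, all data, all parameters and all auxiliary variables. The examples below work with any prescribed constant vector $c$ of length $\gamma$. They therefore also apply to the class $|c_i|\le B_c$ with $\gamma^2=dB_c^2$.

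Let $\mathcal T$ be the set of points $t$ at which $\sigma''(t)$ exists and $\sigma'(t)\ne0$. Since $\sigma'$ is continuous and differentiable almost everywhere, $\sup_{\mathcal T}|\sigma'|=B$.

\begin{lemma}\label{lem:lower}
We have $K^*\ge K_2$. Moreover, let $t_1,\dots,t_{L-1}\in\mathcal T$, and put $s_l=\sigma'(t_l)$, $s_l'=\sigma''(t_l)$ and $\Pi_j=\prod_{l=j}^{L-1}s_l^2$. Then
\begin{equation}\label{eq:lower}
K^*\ge1+\gamma^2\Bigg(\sum_{j=1}^L\frac{\Pi_j}{\alpha_j}+\sum_{j=1}^{L-1}\frac{\Pi_j}{\beta_j^{(1)}}\sum_{l=j}^{L-1}\Big(\frac{s_l'}{s_l}\Big)^2\Bigg).
\end{equation}
\end{lemma}

\begin{proof}
Take $N_1=N_2=1$. It suffices to treat $M=1$, because further neurons can be given zero weights, biases and auxiliary variables. The mismatches can be prescribed freely, since they determine the auxiliary variables layer by layer.

To prove \eqref{eq:lower}, give the boundary point zero mismatches and the label produced by the network. It then contributes to neither loss. Let $v=c/\gamma$, let $p_1,\dots,p_{L-1}$ be nonzero real numbers, and put $p_L=1$. Set
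\[
W_1=p_1v^\top,\qquad W_{l+1}=\frac{p_{l+1}}{s_lp_l}\quad(1\le l\le L-1),
\]
and choose the biases so that $z_l=t_l$ at the interior point for $l<L$. Then $\nabla z_l=p_lv^\top$ and $\omega_j=1/(p_j^2\Pi_j)$.

Prescribe $r_j=\delta p_j\rho_j$ and $R_j=\delta p_j\tau_jv^\top$, where $\rho_j,\tau_j$ are fixed and $\delta\to0$. The errors $e_l=z_l-a_l$ satisfy $e_{l+1}=(p_{l+1}/p_l)e_l+r_{l+1}+o(\delta)$. Therefore
\[
e_l=\delta p_l\sum_{j\le l}\rho_j+o(\delta),\qquad\frac{\sigma'(a_l)}{s_l}=1-\frac{s_l'}{s_l}e_l+o(\delta).
\]
Also $D_l=p_l\zeta_lv^\top$, where $\zeta_1=1-\delta\tau_1$ and $\zeta_{l+1}=\zeta_l\sigma'(a_l)/s_l-\delta\tau_{l+1}$. For $\Delta=c\cdot\nabla\psi-D_Lc=\gamma(1-\zeta_L)$ and the penalty $P$ in \eqref{eq:JS}, it follows that
\begin{align*}
\Delta&=\delta\gamma\Bigg(\sum_{j=1}^L\tau_j+\sum_{j=1}^{L-1}\rho_j\sum_{l=j}^{L-1}\frac{p_ls_l'}{s_l}\Bigg)+o(\delta),\\
P&=\delta^2\Bigg(\sum_{j=1}^L\frac{\alpha_j\tau_j^2}{\Pi_j}+\sum_{j=1}^{L-1}\frac{\beta_j^{(1)}\rho_j^2}{\Pi_j}\sum_{l=j}^{L-1}p_l^2\Bigg)+o(\delta^2).
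\end{align*}
Choosing the interior label as in \eqref{eq:CSeq} gives $K^*\ge1+\Delta^2/P$. Let $\delta\to0$, and then maximize over $\rho_j,\tau_j$ by the equality case of the Cauchy--Schwarz inequality. We obtain
\[
K^*\ge1+\gamma^2\Bigg(\sum_{j=1}^L\frac{\Pi_j}{\alpha_j}+\sum_{j=1}^{L-1}\frac{\Pi_j}{\beta_j^{(1)}}\cdot\frac{\big(\sum_{l=j}^{L-1}p_ls_l'/s_l\big)^2}{\sum_{l=j}^{L-1}p_l^2}\Bigg).
\]
Now let $p_l\to s_l'/s_l$ through nonzero values. The last quotient tends to $\sum_{l=j}^{L-1}(s_l'/s_l)^2$ when this sum is positive, and is identically zero otherwise. This proves \eqref{eq:lower}.

For $K_2$, make the interior point contribute to neither loss. Take $W_2=\dots=W_L=1$, and biases such that $z_l=t\in\mathcal T$ at the boundary point for $l<L$. With $r_l=\delta\rho_l$, the output error is $\Delta=\delta\sum_{l<L}\sigma'(t)^{L-l}\rho_l+o(\delta)$ and the penalty is $\delta^2\sum_{l<L}\beta_l^{(2)}\rho_l^2$. The same argument gives $K^*\ge1+\sum_{l<L}\sigma'(t)^{2(L-l)}/\beta_l^{(2)}$. Let $|\sigma'(t)|\to B$.
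\end{proof}

\begin{theorem}\label{thm:lower}
Suppose $\sigma$ and $\sigma'$ are Lipschitz continuous and $\beta_1^{(1)}=\dots=\beta_{L-1}^{(1)}=\beta$. Then, for every depth, width and dimension,
\[
K/23\le K^*\le K .
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:upper}, and $K^*\ge K_2$ by Lemma \ref{lem:lower}. Write $K_1=1+I_1+I_2$ with
\[
I_1=\gamma^2\sum_{l=1}^L\frac{B^{2(L-l)}}{\alpha_l},\qquad I_2=\frac{\gamma^2}\beta\sum_{i=1}^{L-1}B^{2i}\kappa_i .
\]
Letting all $|s_l|\to B$ in \eqref{eq:lower} gives $I_1\le K^*-1$. Since $8\mathrm e+1<23$, it remains to prove $I_2\le8\mathrm e(K^*-1)$. Put $T_k=\sum_{i=k}^{L-1}B^{2i}$.

First, we show that
\begin{equation}\label{eq:onescale}
K^*-1\ge\frac{\gamma^2}{2\mathrm e\beta}\,T_k\kappa_k\qquad(1\le k\le L-1).
\end{equation}
Fix $t\in\mathcal T$ and an integer $1\le h\le k$, and write $\chi=\chi(t)<1$. In \eqref{eq:lower}, take $t_l=t$ for $L-h\le l\le L-1$, and let $|s_l|\to B$ for the other layers. Keep only the terms of the double sum with $L-j\ge k$ and $l\ge L-h$. This gives
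\begin{equation}\label{eq:h}
K^*-1\ge\frac{\gamma^2}{\beta}\,T_k\,h(1-\chi)^{h-1}\,\frac{\sigma''(t)^2}{B^2}.
\end{equation}
If $\chi\le1/k$, choose $h=k$, so that $h(1-\chi)^{h-1}\ge k/\mathrm e$. Otherwise choose $h=\lfloor1/\chi\rfloor$, so that $1/(h+1)<\chi\le1/h$. The function $s\mapsto hs(1-s)^{h-1}$ increases on $[0,1/h]$, and hence $h\chi(1-\chi)^{h-1}\ge(h/(h+1))^h\ge1/\mathrm e$. In both cases $h(1-\chi)^{h-1}\ge\mathrm e^{-1}(\chi+1/k)^{-1}$. Thus \eqref{eq:h} implies
\[
K^*-1\ge\frac{\gamma^2}{\mathrm e\beta}\,T_k\lambda_*,\qquad\lambda_*:=\sup_{t\in\mathcal T}\frac{\sigma''(t)^2}{B^2(\chi(t)+1/k)} .
\]
The derivative of a Lipschitz function vanishes almost everywhere on its zero set, so $\sigma''=0$ almost everywhere outside $\mathcal T$. Therefore $(\lambda_*,\lambda_*/k)$ is admissible and $\kappa_k\le2\lambda_*$. This proves \eqref{eq:onescale}.

Next, let $k$ be the largest index with $T_k\ge T_1/2$. For $i+k\le L-1$, the ratio
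\[
\frac{T_{i+k}}{T_i}=1-\frac{\sum_{h=0}^{k-1}B^{2h}}{\sum_{h=0}^{L-1-i}B^{2h}}
\]
decreases in $i$, so it is at most $T_{k+1}/T_1<1/2$. For $i+k\ge L$ we have $T_{i+k}=0$. Thus $T_{i+k}\le T_i/2$ for all $i\ge1$. The monotonicity of $\kappa_i$ and of $\kappa_i/i$ gives $\kappa_i\le\lceil i/k\rceil\kappa_k$. Consequently,
\[
\sum_{i=1}^{L-1}B^{2i}\kappa_i\le\kappa_k\sum_{h\ge0}T_{hk+1}\le2\kappa_kT_1\le4\kappa_kT_k .
\]
Together with \eqref{eq:onescale}, this yields $I_2\le8\mathrm e(K^*-1)$.
\end{proof}

\section{High-order Nonlinear Equations}\label{sec:high}
We now consider equations of arbitrary order $m\ge1$. In this section we normalize $B=1$. Replacing $\sigma$ by $\sigma/B$ and $W_l$ by $BW_l$ for $l\ge2$ achieves this without changing $\psi$.

\subsection{Least Squares Models}
Let $\mathbb S^k$ be the space of symmetric $k$-tensors on $\R^d$ with the Frobenius norm, with $\mathbb S^0=\R$. Let $z_l^k=\nabla^kz_l(x)/k!$ be the $k$-th Taylor coefficient of layer $l$. We regard it as a matrix with one row in $\mathbb S^k$ for each neuron. Superscripts on layer quantities now denote orders, and $\mathbf z_l=(z_l^0,\dots,z_l^m)$, with $\|\mathbf z_l\|^2=\sum_k\|z_l^k\|^2$. We write \eqref{eq:intro} as
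\[
\J=\sum_{n=1}^N\mu_n\big[|F(\mathbf z_L)|^2\big]_n,
\]
where $F=F_n$ is the residual of the equation or boundary condition at $x_n$. We assume that, for some $\gamma>0$ and some integer $q\ge0$,
\begin{equation}\label{eq:F}
|F_n(\zeta)-F_n(\tilde\zeta)|\le\gamma\big(1+\|\zeta\|+\|\tilde\zeta\|\big)^q\|\zeta-\tilde\zeta\|\quad\text{for all }n,\zeta,\tilde\zeta .
\end{equation}
This covers linear equations ($q=0$), and all equations that are polynomial of degree at most $q+1$ in $u$ and its derivatives, with bounded coefficients. Examples are the Burgers, Korteweg--de Vries, Cahn--Hilliard and Monge--Amp\`ere equations.

\subsection{Self-adaptive Weighted Auxiliary Variables}
Let $*$ denote the row-wise symmetrized tensor product. It corresponds to multiplication of homogeneous polynomials, so it is commutative and associative. Symmetrization is an orthogonal projection, so $\|\xi*\tilde\xi\|\le\|\xi\|\|\tilde\xi\|$. For $\mathbf a=(a^0,\dots,a^m)$, define $\Phi^0(\mathbf a)=\sigma(a^0)$ and
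\[
\Phi^k(\mathbf a)=\sum_{p=1}^k\frac1{p!}\sum_{k_1+\dots+k_p=k}\sigma^{(p)}(a^0)*a^{k_1}*\dots*a^{k_p}\qquad(1\le k\le m),
\]
where the indices $k_i$ are always positive integers. Fa\`a di Bruno's formula, in the form used for Taylor-mode differentiation \cite{GW}, states that $z_{l+1}^k=W_{l+1}\Phi^k(\mathbf z_l)+\mathbf 1_{k=0}\,b_{l+1}$.

At each point, we represent $\mathbf z_l$ by an auxiliary variable $\mathbf a_l$ for $1\le l\le L$. The mismatches are
\[
r_l^k=W_lA_l^k+\mathbf 1_{k=0}\,b_l-a_l^k,
\]
where $A_l^k=\Phi^k(\mathbf a_{l-1})$ for $l\ge2$, and $A_1^0=x$, $A_1^1=I_d$, $A_1^k=0$ for $k\ge2$. For $1\le l\le L$ we define the adaptive weights
\[
\bar\omega_l=\sum_{i=l}^{L-1}\pi_{l,i}^2,\qquad\Omega_{l,k}^2=\sum_{i=l}^{L-1}\|a_i^k\|^2,\qquad H_{l,s}=1+\sum_{k=1}^s\Omega_{l,k}^2H_{l,s-k}\quad(0\le s\le m).
\]
Fix $0<\varepsilon\le1$. The model SAPM-HPINN is
\begin{equation}\label{eq:JH}
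\min_{W_l,b_l,\mathbf a_l}\ \JH:=\sum_{n=1}^N\mu_n\big[|F(\mathbf a_L)|^2+P\big]_n,
\end{equation}
with
\[
P=(1+\|\mathbf a_L\|^2)^q\sum_{l=1}^L(\omega_l+\varepsilon\bar\omega_l)V_l,\qquad V_l=\sum_{k=0}^mH_{l,m-k}\|r_l^k\|^2 .
\]
For $m=1$, $q=0$ and $\varepsilon\to0$, this is the penalty in \eqref{eq:JS} with unit scalar weights, plus the terms $\omega_l\|r_l^0\|^2$. These terms are needed because $F$ may depend on $u$ itself.

\begin{theorem}\label{thm:high}
Suppose $B=1$, the functions $\sigma,\sigma',\dots,\sigma^{(\max\{m,2\})}$ are Lipschitz continuous, and \eqref{eq:F} holds. There is a constant $C$, depending only on $m$, $q$ and $\sigma$, with the following property. For all parameters and all auxiliary variables, at every point,
\begin{equation}\label{eq:highpoint}
|F(\mathbf z_L)-F(\mathbf a_L)|^2\le C\gamma^2L\,\Theta^{m(q+1)-1}P,\qquad\Theta:=1+LP/\varepsilon .
\end{equation}
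Consequently, with $\Theta_{\max}=\max_n[\Theta]_n$,
\begin{equation}\label{eq:high}
\J\le\Big(1+C\gamma^2L\,\Theta_{\max}^{m(q+1)-1}\Big)\JH .
\end{equation}
\end{theorem}

\begin{proof}
Fix a point, and let $e_l^k=z_l^k-a_l^k$ and $\vartheta=\Theta^{1/2}\ge1$. The constant $C$ may change from line to line, but depends only on $m,q,\sigma$.

\emph{Step 1: an exact linear system for the errors.} Put
\[
S_l^0=\diag(\sigma[z_l^0,a_l^0]),\quad Q_l^0=\diag(\sigma'[z_l^0,a_l^0]),\quad S_l^k=\diag(\sigma'(z_l^0)),\quad Q_l^k=\diag(\sigma''(z_l^0))\quad(k\ge1).
\]
By Lemma \ref{lem:glaeser}, some pair $(\lambda,0)$ is admissible, and by continuity \eqref{eq:adm} holds for every $t$. Hence all pairs $S_l^k,Q_l^k$ satisfy \eqref{eq:SQ} with $\eta=0$. Replacing one factor at a time in each product gives
\[
\Phi^k(\mathbf z_l)-\Phi^k(\mathbf a_l)=S_l^ke_l^k+G_l^k(\mathbf e_l),
\]
where $G_l^0=0$ and, for $k\ge1$ and $\xi=(\xi^0,\dots,\xi^m)$,
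\begin{multline}\label{eq:G}
G_l^k(\xi)=\sum_{p=1}^k\frac1{p!}\sum_{k_1+\dots+k_p=k}\sigma^{(p)}[z_l^0,a_l^0]*\xi^0*a_l^{k_1}*\dots*a_l^{k_p}\\
+\sum_{p=2}^k\frac1{p!}\sum_{k_1+\dots+k_p=k}\sum_{i=1}^p\sigma^{(p)}(z_l^0)*z_l^{k_1}*\dots*z_l^{k_{i-1}}*\xi^{k_i}*a_l^{k_{i+1}}*\dots*a_l^{k_p}.
\end{multline}
With $\mathbf z_l$ and $\mathbf a_l$ held fixed, $G_l^k$ is linear and involves only $\xi^0,\dots,\xi^{k-1}$. We have $e_1^k=r_1^k$ and $e_{l+1}^k=W_{l+1}(S_l^ke_l^k+G_l^k(\mathbf e_l))+r_{l+1}^k$. By linearity,
\begin{equation}\label{eq:super}
e_l^k=\sum_{j=1}^l\pi_{j,l}\,\xi_{j,l}^k,\qquad\text{where}\quad\xi_{j,j}^k=r_j^k,\quad\xi_{j,l+1}^k=U_{l+1}\big(S_l^k\xi_{j,l}^k+G_l^k(\xi_{j,l})\big).
\end{equation}
Let $\cN_j^k$ be the larger of $\max_{j\le l\le L}\|\xi_{j,l}^k\|$ and $(\sum_{l=j}^{L-1}\|Q_l^k\xi_{j,l}^k\|^2)^{1/2}$. Lemma \ref{lem:energy} gives
\begin{equation}\label{eq:N}
\cN_j^k\le C\Big(\|r_j^k\|+\sum_{l=j}^{L-1}\|G_l^k(\xi_{j,l})\|\Big).
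\end{equation}

\emph{Step 2: induction on the order.} Let $h_{j,s}$ be the largest product $\Omega_{j,k_1}\cdots\Omega_{j,k_p}$ with $p\ge0$ and $k_1+\dots+k_p\le s$. Then $h_{j,s}\ge1$ is nondecreasing in $s$, and $h_{j,s}h_{j,t}\le h_{j,s+t}$ for $s+t\le m$. Induction on $s$ gives $h_{j,s}^2\le H_{j,s}$. The numbers $\rho_j^k=\sum_{i=0}^kh_{j,k-i}\|r_j^i\|$ therefore satisfy
\begin{equation}\label{eq:rho}
h_{j,k-i}\,\rho_j^i\le\rho_j^k\quad(0\le i\le k\le m),\qquad(\rho_j^k)^2\le(m+1)V_j .
\end{equation}
By \eqref{eq:N}, $\cN_j^0\le C\rho_j^0$. We claim that, for $1\le k\le m$ and all $j$,
\begin{equation}\label{eq:claim}
\cN_j^k\le C\vartheta^{k-1}\rho_j^k,\qquad\Big(\sum_{l=j}^{L-1}\|z_l^k\|^2\Big)^{1/2}\le C\vartheta^kh_{j,k}.
\end{equation}

Assume \eqref{eq:claim} for the orders $1,\dots,k-1$. We sum the norm of each term of \eqref{eq:G}, evaluated at $\xi_{j,l}$, over $j\le l\le L-1$. We use two facts. The entries of $\sigma^{(p)}(z_l^0)$ and $\sigma^{(p)}[z_l^0,a_l^0]$ are bounded by $C$ for $1\le p\le m$. Also, the $\ell^1$ norm of a product of two or more sequences is at most the product of their $\ell^2$ norms. There are four kinds of terms.
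\begin{itemize}
\item In the first line with $p=1$, the term is $(Q_l^0\xi_{j,l}^0)*a_l^k$. Its sum is at most $\cN_j^0h_{j,k}$.
\item In the first line with $p\ge2$, we bound $\|\xi_{j,l}^0\|$ by its maximum. At least two factors $a_l^{k_i}$ remain, so the sum is at most $C\cN_j^0h_{j,k}$.
\item In the second line with $p=2$, the term is $Q_l^{k_i}\xi_{j,l}^{k_i}$ times $a_l^{k-k_i}$ or $z_l^{k-k_i}$. By the induction hypothesis, its sum is at most $C\cN_j^{k_i}\vartheta^{k-k_i}h_{j,k-k_i}$.
\item In the second line with $p\ge3$, we bound $\|\xi_{j,l}^{k_i}\|$ by its maximum. At least two factors from $\mathbf a_l$ or $\mathbf z_l$ remain, of total order $k-k_i$. The sum is again at most $C\cN_j^{k_i}\vartheta^{k-k_i}h_{j,k-k_i}$.
\end{itemize}
In the last two cases $1\le k_i\le k-1$. The number of terms depends only on $k$. Using the induction hypothesis and \eqref{eq:rho}, we get
\[
\sum_{l=j}^{L-1}\|G_l^k(\xi_{j,l})\|\le Ch_{j,k}\rho_j^0+C\sum_{i=1}^{k-1}\vartheta^{i-1}\rho_j^i\,\vartheta^{k-i}h_{j,k-i}\le C\vartheta^{k-1}\rho_j^k .
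\]
With \eqref{eq:N}, this proves the first part of \eqref{eq:claim} for every $j$. By \eqref{eq:super}, \eqref{eq:rho} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:e}
\|e_l^k\|^2\le C\Theta^{k-1}L\sum_{j=1}^l\pi_{j,l}^2V_j\qquad(1\le l\le L).
\end{equation}
Summing over the hidden layers gives
\[
\sum_{l=1}^{L-1}\|e_l^k\|^2\le C\Theta^{k-1}L\sum_{j=1}^{L-1}\bar\omega_jV_j\le C\Theta^{k-1}LP/\varepsilon\le C\Theta^k .
\]
Hence $(\sum_{l=j}^{L-1}\|z_l^k\|^2)^{1/2}\le\Omega_{j,k}+C\vartheta^k\le C\vartheta^kh_{j,k}$, which completes the induction.

\emph{Step 3: the output layer.} Inequality \eqref{eq:e} also holds for $k=0$ with $\Theta^{k-1}$ replaced by $1$. Take $l=L$, sum over $k$, and recall that $\pi_{j,L}^2=\omega_j$. This yields
\begin{equation}\label{eq:eL}
(1+\|\mathbf a_L\|^2)^q\|\mathbf e_L\|^2\le C\Theta^{m-1}LP .
\end{equation}
Since $\varepsilon\le1$, it follows that $\|\mathbf e_L\|^2\le C\Theta^m$. Therefore
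\[
(1+\|\mathbf z_L\|+\|\mathbf a_L\|)^2\le C(1+\|\mathbf a_L\|^2)(1+\|\mathbf e_L\|^2)\le C(1+\|\mathbf a_L\|^2)\Theta^m .
\]
Inserting this and \eqref{eq:eL} into \eqref{eq:F} proves \eqref{eq:highpoint}. Then \eqref{eq:high} follows from \eqref{eq:CS} by summing over the points.
\end{proof}

The constant $C$ is independent of $L$, $M$, $d$, $N$ and $\varepsilon$. Once the penalty is at most $\varepsilon/L$ at every point, we have $\Theta_{\max}\le2$ and $\J\le(1+O(\gamma^2L))\JH$. For the Poisson residual one can take $q=0$ and $\gamma=2\sqrt d$, which gives $O(dL)$.

A linear estimate without any smallness condition is also available. Replace $P$ in \eqref{eq:JH} by $P(1+LP/\varepsilon)^{m(q+1)-1}$, and call the resulting loss $\widetilde\J_{\rm H}$. Then \eqref{eq:highpoint} and \eqref{eq:CS} give
\[
\J\le(1+C\gamma^2L)\,\widetilde\J_{\rm H}
\]
for all values of the variables. This is the type of estimate proved in \cite{LG} for $L=3$, $m=2$ and linear equations. In the other direction, choosing $\mathbf a_l=\mathbf z_l$ gives $\JH=\widetilde\J_{\rm H}=\J$.

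For a fixed problem, $[P]_n\le\JH/\mu_n$, so \eqref{eq:high} bounds $\J$ by a polynomial of degree $m(q+1)$ in $\JH$. Neither this degree nor the factor $L$ can be reduced.

\begin{theorem}\label{thm:highlower}
Let $\sigma$ satisfy the hypotheses of Theorem \ref{thm:high}, and fix $L,M,d,m,q,\gamma,\varepsilon$.
\begin{enumerate}
\item[(i)] There is a sequence of problems satisfying \eqref{eq:F}, with values of the variables, along which $\Theta_{\max}\to1$ and $\J/\JH\to1+\gamma^2L$.
\item[(ii)] If $\sigma$ is not affine, there is a problem satisfying \eqref{eq:F} with the following property. Let $\widetilde\J\ge0$ be any real-valued function of $\theta$ and of some auxiliary variables that is a polynomial of degree at most two in $W_1$ when the other variables are fixed. If $\J\le C(1+\widetilde\J)^\nu$ for some constants $C,\nu>0$ and all values of the variables, then $\nu\ge m(q+1)$.
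\end{enumerate}
\end{theorem}

\begin{proof}
We use the single point $x=0$ with $\mu_1=1$, and one neuron in each layer. Let $v\in\R^d$ be a unit vector and $T=v^{\otimes m}$.

(i) Take $F(\zeta)=\gamma\langle T,\zeta^m\rangle-y$, $W_1=0$, $W_l=1$ for $1<l<L$, and $W_L=w>0$. Choose the biases so that $z_l^0=t$ for $l<L$ and $z_L^0=0$. Let the mismatches of order less than $m$ vanish, and let $r_l^m=\delta\tau_lT$. Then $a_l^k=0$ for $1\le k<m$, so $\Phi^m(\mathbf a_l)=\sigma'(t)a_l^m$ for $l<L$. Since $H_{l,0}=1$ and $\|\mathbf a_L\|=O(\delta)$,
\[
\Delta:=F(\mathbf z_L)-F(\mathbf a_L)=\delta\gamma\sum_{l=1}^L\sqrt{\omega_l}\,\sigma'(t)^{L-l}\tau_l,\qquad
P=\delta^2(1+o(1))\sum_{l=1}^L(\omega_l+\varepsilon\bar\omega_l)\tau_l^2 .
\]
Choose the $\tau_l$ to maximize the limit of $\Delta^2/P$, and choose $y$ as in \eqref{eq:CSeq}. As $\delta\to0$, we get $\Theta\to1$ and
\[
\frac{\J}{\JH}\to1+\gamma^2\sum_{l=1}^L\frac{\omega_l\,\sigma'(t)^{2(L-l)}}{\omega_l+\varepsilon\bar\omega_l}.
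\]
Here $\bar\omega_l=L-l$, and $\omega_l=w^2$ for $l<L$. Let $w\to\infty$ and $|\sigma'(t)|\to1$, and take a diagonal sequence.

(ii) Take $F(\zeta)=\gamma\langle T,\zeta^m\rangle^{q+1}/(q+1)$ and $W_1=wv^\top$. Then $\psi(x)=\varphi(w\,v\cdot x)$, where $\varphi$ is determined by the other parameters. We choose them so that $\varphi^{(m)}(0)\ne0$.

A Lipschitz function that is not affine is not a polynomial, so there is $b_1$ with $\sigma^{(m)}(b_1)\ne0$. Take $W_2=\delta$, $W_l=1$ for $l\ge3$, and biases such that $z_l^0=t$ for $l\ge2$, where $\sigma'(t)\ne0$. Then $\varphi(s)=\Psi\big(\delta(\sigma(s+b_1)-\sigma(b_1))\big)$, where $\Psi\in C^m$ is independent of $\delta$ and $\Psi'(0)=\sigma'(t)^{L-2}$. Thus
\[
\varphi^{(m)}(0)=\delta\,\sigma'(t)^{L-2}\sigma^{(m)}(b_1)+O(\delta^2),
\]
which is nonzero for a small fixed $\delta>0$. Hence $\J$ is a positive multiple of $w^{2m(q+1)}$. With the auxiliary variables fixed, $\widetilde\J=O(w^2)$ as $w\to\infty$, and the assertion follows.
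\end{proof}

\subsection{Implementation}
The model \eqref{eq:JH} keeps the closed-form parameter updates of \cite{LGN}. Let $\hat\omega_l=\omega_l+\varepsilon\bar\omega_l$. These weights are positive and obey the recursion $\hat\omega_L=1$, $\hat\omega_l=\varepsilon+\|W_{l+1}\|^2\hat\omega_{l+1}$. For $j\ge l$, the weight $\hat\omega_j$ does not depend on $W_l$. For $j<l$, it equals $\pi_{j,l-1}^2\|W_l\|^2\hat\omega_l$ plus terms that do not depend on $W_l$. Put $\hat\mu_n=\mu_n[(1+\|\mathbf a_L\|^2)^q]_n$. Minimizing $\JH$ over $(W_l,b_l)$ is then the ridge regression
\[
\min_{W_l,b_l}\ \sum_{n=1}^N\hat\mu_n\Big[\sum_{k=0}^mH_{l,m-k}\big\|W_lA_l^k+\mathbf 1_{k=0}\,b_l-a_l^k\big\|^2\Big]_n+\Lambda_l\|W_l\|^2,
\qquad\Lambda_l=\sum_{n=1}^N\hat\mu_n\sum_{j<l}\pi_{j,l-1}^2[V_j]_n,
\]
which requires one linear least squares solve. For fixed $\theta$, the auxiliary variables of different points are decoupled. The variant $\widetilde\J_{\rm H}$ is in general not quadratic in $(W_l,b_l)$, as Theorem \ref{thm:highlower}(ii) requires. It remains convex in $(W_l,b_l)$, because its penalty is a convex increasing function of $P$.

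\section{Examples}\label{sec:examples}
We return to SAPM-PINN and evaluate the optimal constant $K^*$ of Section \ref{sec:PINN}. We set all scalar weights to one and take $\gamma^2=d$, which corresponds to $|c_i|\le1$. The symbol $\asymp$ means equality up to positive factors that depend only on $\sigma$.

\begin{corollary}\label{cor:rates}
Suppose $\sigma$ and $\sigma'$ are Lipschitz continuous.
\begin{enumerate}
\item[(i)] If $B=1$, then $K^*\asymp dL(1+\kappa_L)$. In this case $K^*=O(dL)$ if and only if $(\sigma'')^2\le\lambda(1-(\sigma')^2)$ almost everywhere for some $\lambda$. This condition holds whenever $\sigma''$ is Lipschitz continuous.
\item[(ii)] For $\sigma=\sin$, $1+dL\le K^*\le2dL$. For $\sigma=\tanh$, $1+dL\le K^*\le3dL$.
\item[(iii)] If $B=1$ and $\sigma''$ is H\"older continuous with exponent $\nu\in(0,1]$, then $K^*=O(dL^{2/(1+\nu)})$. This order is attained when $\sigma'(t)=(1+|t|^{1+\nu})^{-1}$.
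\item[(iv)] For the ELU activation, given by $\sigma(t)=t$ for $t\ge0$ and $\sigma(t)=\mathrm e^t-1$ for $t<0$, we have $K^*=1+dL(L+1)/2$.
\item[(v)] If $B<1$, then $K^*\asymp d$. If $B>1$ and $\sigma''$ is Lipschitz continuous, then $K^*\asymp dB^{2L}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the present setting,
\begin{equation}\label{eq:Kunit}
K=K_1=1+d\Big(1+\sum_{i=1}^{L-1}B^{2i}(1+\kappa_i)\Big),
\end{equation}
and $K/23\le K^*\le K$ by Theorem \ref{thm:lower}.

(i) The first assertion follows from $i\kappa_L/L\le\kappa_i\le\kappa_L$ for $i\le L$. If $(\lambda,0)$ is admissible, then $\kappa_L\le\lambda$. Conversely, if $\kappa_L$ is bounded, the minimizing pairs have bounded $\lambda$ and $\eta\to0$. A subsequence then converges to an admissible pair $(\lambda,0)$. The last assertion is part of Lemma \ref{lem:glaeser}.

(ii) For the sine, $(\sigma'')^2=1-(\sigma')^2$, so $\kappa_i\le1$. For tanh, put $s=\tanh^2t$. Then $\sigma''(t)^2=4s(1-s)^2\le2s(2-s)=2\chi(t)$, so $\kappa_i\le2$. The upper bounds follow from \eqref{eq:Kunit}, and the lower bounds from \eqref{eq:lower} with $t_l=0$.

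(iii) The upper bound follows from (i) and Lemma \ref{lem:glaeser}. For the stated activation, $\sigma''$ is bounded and $\nu$-H\"older continuous. At $t=L^{-1/(1+\nu)}$ we have $\chi(t)\le2/L$ and $|\sigma''(t)|\ge t^\nu/4$. By continuity, every admissible pair satisfies $t^{2\nu}/16\le2(\lambda+L\eta)/L$. Hence $\kappa_L\ge L^{(1-\nu)/(1+\nu)}/32$.

(iv) Here $B=\|\sigma''\|_\infty=1$, so $\kappa_i\le i$ and $K\le1+dL(L+1)/2$. Letting every $t_l\uparrow0$ in \eqref{eq:lower} gives the matching lower bound.

(v) Use \eqref{eq:Kunit}, with $\kappa_i=O(i)$ in the first case and $\kappa_i=O(1)$ in the second.
\end{proof}

For smooth activations with $B\ne1$, such as the logistic sigmoid and GELU, part (v) removes the whole factor $L(L+1)$ from \eqref{eq:old}.

When comparing with \eqref{eq:old}, the slope bounds $B_{\sigma'},C_\sigma$ that enter $\widetilde C$ in \cite{LGN} should be taken to be at least one. For example, let $\sigma(t)=\sin(32t)/64$, $d=1$ and $L=7$. Inserting the exact slope bound $1/2$ would make the constant in \eqref{eq:old} equal to $56$. The term $j=L-1$ in the double sum of \eqref{eq:lower} shows that $K^*\ge257$. Theorem \ref{thm:upper} holds for every $B>0$.

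\section{Conclusion}\label{sec:conclusion}
This work determines the consistency constant of the self-adaptive weighted penalty model for first-order PINNs up to an absolute factor. The constant is governed by the curvature of the activation near its maximal slope. For smooth activations of maximal slope one it has order $dL$, in place of the earlier bound $O(dL^2)$. The same energy estimate yields a model for nonlinear equations of any order and networks of any depth, with closed-form parameter updates and a leading constant that is linear in the depth.

Our results compare loss functions at arbitrary values of the variables, so they apply to the iterates of any optimizer. They do not assert that an optimizer reaches a small loss, and we have not tested the high-order model numerically. Both questions are natural next steps, as is the extension of the energy estimate to residual and convolutional networks.

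\begin{thebibliography}{99}\small
\bibitem{Raissi} Raissi, M., Perdikaris, P., Karniadakis, G.E.: Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. J. Comput. Phys. \textbf{378}, 686--707 (2019)

\bibitem{CW} Carreira-Perpi\~n\'an, M., Wang, W.: Distributed optimization of deeply nested systems. In: Proceedings of the 17th International Conference on Artificial Intelligence and Statistics, pp. 10--19 (2014)

\bibitem{Taylor} Taylor, G., Burmeister, R., Xu, Z., Singh, B., Patel, A., Goldstein, T.: Training neural networks without gradients: A scalable ADMM approach. In: Proceedings of the 33rd International Conference on Machine Learning, pp. 2722--2731 (2016)

\bibitem{Zeng} Zeng, J., Lau, T.T.-K., Lin, S., Yao, Y.: Global convergence of block coordinate descent in deep learning. In: Proceedings of the 36th International Conference on Machine Learning (2019)

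\bibitem{LGN} Liu, Y., Gu, Y., Ng, M.K.: Deep learning optimization using self-adaptive weighted auxiliary variables. arXiv:2504.21501 (2025)

\bibitem{LG} Liu, Y., Gu, Y.: Layer separation deep learning model with auxiliary variables for partial differential equations. arXiv:2507.12766 (2025)

\bibitem{LNG} Liu, Y., Ng, M.K., Gu, Y.: A layer separation optimization framework for cross-entropy training in deep learning. arXiv:2604.23225 (2026)

\bibitem{SF} Singla, S., Feizi, S.: Second-order provable defenses against adversarial attacks. In: Proceedings of the 37th International Conference on Machine Learning (2020)

\bibitem{Glaeser} Glaeser, G.: Racine carr\'ee d'une fonction diff\'erentiable. Ann. Inst. Fourier \textbf{13}(2), 203--210 (1963)

\bibitem{Willems} Willems, J.C.: Dissipative dynamical systems, Part I: General theory. Arch. Ration. Mech. Anal. \textbf{45}, 321--351 (1972)

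\bibitem{Fazlyab} Fazlyab, M., Robey, A., Hassani, H., Morari, M., Pappas, G.J.: Efficient and accurate estimation of Lipschitz constants for deep neural networks. In: Advances in Neural Information Processing Systems (2019)

\bibitem{GW} Griewank, A., Walther, A.: Evaluating Derivatives: Principles and Techniques of Algorithmic Differentiation, 2nd edn. SIAM, Philadelphia (2008)
\end{thebibliography}

\end{document}
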